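\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Id}{\mathrm{Id}}
\def\bth{\boldsymbol{\theta}}
\def\bx{\boldsymbol{x}}
\def\bet{\boldsymbol{\eta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Coupled Modes and Space-Only Noise]{Local Asymptotic Normality for Non-Diagonalizable Evolution Equations with Space-Only Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 60H15, 60H25, 62B15}
\keywords{Parabolic Anderson model, shell model, local asymptotic normality, Le Cam equivalence, Bernstein--von Mises theorem}

\begin{abstract}
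Cialenco, Kim and Lototsky proved local asymptotic normality for the shell model, a diagonal substitute for the parabolic Anderson model in which the modes have independent Gaussian decay rates. We extend this result to dependent, non-Gaussian rates, and then to equations in which all modes are coupled. We also prove efficiency, a Bernstein--von Mises theorem, and global equivalence to a shell model in the sense of Le Cam. The conditions on the Fisher information are necessary, and the exponent in our spectral gap condition is sharp. The results cover the parabolic Anderson model on an interval and fractional versions of it in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

Likelihood methods for SPDEs with multiplicative noise usually rely on a basis that diagonalizes both the drift and the noise; see the survey \cite{Cialenco2018}. A random potential rules out such a basis. The standard example is the parabolic Anderson model
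\begin{equation}\label{PAM}
u_t=\theta u_{xx}+\sigma u\dot W(x),\quad 0<x<\pi,
\end{equation}
with zero boundary conditions and spatial white noise $\dot W$. In the sine basis, multiplication by $\dot W$ is a full random matrix. Cialenco, Kim and Lototsky \cite{CKL} replaced it by a diagonal matrix with independent entries, and called the result a shell model.

Here we keep the full matrix. We consider
\begin{equation}\label{coupled}
\dot u+(\theta A+A_0)u=\sum_{k}(\sigma q_k+p_k)\xi_ku_kh_k+\sigma\sum_{j,k}G_{jk}u_jh_k,
\end{equation}
where
\begin{itemize}
\item $\{h_k,\ k\geq1\}$ is an orthonormal basis of a Hilbert space $H$, $u_k=(u,h_k)$, $Ah_k=\mu_kh_k$ and $A_0h_k=\nu_kh_k$;
\item the numbers $\mu_k,\nu_k\in\bR$, $q_k>0$ and $p_k\geq0$ are known;
\item the $\xi_k$ are i.i.d.\ standard normal, and $G$ is a symmetric Gaussian matrix whose joint law with $\xi$ is known;
\item the unknown parameter is $\bth=(\theta,\vartheta)$, with $\vartheta=\sigma^2$ and $\sigma>0$.
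\end{itemize}
The shell model is the case $G=0$. Its first $N$ modes provide the independent Gaussian rates $Y_k=t^{-1}\ln(u_k(t)/u_k(0))$. The main theorem of \cite{CKL}, Theorem 2.5 there, says that if
\begin{equation}\label{div}
\sum_{k}\frac{\mu_k^2}{(q_k+p_k)^2}=\infty,\qquad \sum_{k}\frac{q_k^2}{(q_k+p_k)^2}=\infty,
\end{equation}
then this experiment has uniform local asymptotic normality (LAN), together with the other regularity properties used in \cite{IK} to prove efficiency of estimators.

For general $G$ we again observe the rates of the first $N$ modes. They are $Y_k=-\lambda_k$, where $\lambda_1\leq\lambda_2\leq\cdots$ are the eigenvalues of the random operator in \eqref{coupled}. They are neither independent nor Gaussian. We prove the following.
\begin{enumerate}
\item Under the same conditions \eqref{div}, uniform LAN holds whenever the law of the standardized rates is absolutely continuous with respect to the Gaussian product measure and is continuous in $\bth$ in total variation. The experiment is then globally equivalent to the shell model, and \eqref{div} is necessary for consistency. A moment condition gives efficient estimators and a Bernstein--von Mises theorem; see Section~\ref{sec:shell}.
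\item These hypotheses hold for \eqref{coupled} with arbitrarily correlated off-diagonal coupling, if the $k$-th spectral gap exceeds the noise level by a factor $k^\alpha$, $\alpha>1/2$. When $p_k=0$, a correlated diagonal is allowed too. The conclusion can fail for $\alpha=1/2$; see Section~\ref{sec:coupled}.
\item The first $N$ rates of \eqref{PAM} form a LAN experiment with information
$$\mathrm{diag}\Big(\frac{8\pi N^5}{45\sigma^2},\ \frac{N}{2\sigma^4}\Big).$$
It is asymptotically equivalent to a shell model in which $k^2$ is replaced by $\frac13k\sqrt{4k^2-1}$. Section~\ref{sec:examples} contains this example and its fractional and multi-dimensional versions.
\end{enumerate}

The statistical work that followed \cite{CKL} includes \cite{CK}, on discrete sampling with additive space-only noise. The closest results on Anderson models are spectral. The Gaussian leading term of the eigenvalues in \eqref{PAM} appears in McKean and Cambronero \cite{MC}, and Dong, Jian and Yuan \cite{DJY} bound the remainder by $O(1/k)$ in every $L_p$. Such an expansion suffices to analyze least squares estimators, but it does not control the likelihood and gives no lower bound. In two dimensions, Gaudreau Lamarre and Pan \cite{GLP} recover the variance of the noise from the entire spectrum. We know of no earlier LAN or efficiency theorem for the spectrum of an Anderson model.

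In what follows, $\bth$ ranges over an arbitrary compact rectangle $K\subset\bR\times(0,\infty)$ with non-empty interior $\Theta$. Positive constants $c,C$ do not depend on $N$ or $\bth$, and $x\asymp y$ means $cy\leq x\leq Cy$. Both the $L_1$ norm and the total variation norm are written $\|\cdot\|_1$.

\section{The Shell Model with Dependent Noise}\label{sec:shell}

Put $a_k=\theta\mu_k+\nu_k$ and $w_k=\sigma q_k+p_k$. In this section the observations are
\begin{equation}\label{obs}
Y_k=-a_k+w_kX_k,\quad k=1,\dots,N,
\end{equation}
where the law of the sequence $X=(X_k)_{k\geq1}$ may depend on $\bth$. Let $\gamma$ be the law of an i.i.d.\ standard normal sequence. We use two conditions.
\begin{enumerate}
\item[A1.] The law of $X$ has a density $f_{\bth}$ with respect to $\gamma$, and $\bth\mapsto f_{\bth}$ is continuous from $K$ to $L_1(\gamma)$.
\item[A2.] One can realize $X$ as $\xi+F$, where $\xi$ has law $\gamma$ and $\sup_{\bth\in K}\bE|F|_{\ell_2}^p<\infty$ for all $p>0$. The dependence between $F$ and $\xi$ is arbitrary.
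\end{enumerate}
The density need not be positive, bounded or differentiable. The shell model corresponds to $f_{\bth}=1$ and $F=0$.

Let $P^N_{\bth}$ be the law of \eqref{obs}. Let $Q^N_{\bth}$ be the same law in the shell model, with density
$$
L_N(\bth)=\prod_{k\leq N}\frac1{\sqrt{2\pi}\,w_k}\exp\Big(-\frac{(Y_k+a_k)^2}{2w_k^2}\Big).
$$
The Fisher information of $Q^N_{\bth}$ is $I_N=\mathrm{diag}(\Psi_N,\Phi_N)$ and its normalized score is $\bet_N$, where
\begin{gather*}
\Psi_N=\sum_{k\leq N}\frac{\mu_k^2}{w_k^2},\qquad \Phi_N=\sum_{k\leq N}\frac{q_k^2}{2\vartheta w_k^2},\\
\bet_N=\Big(-\frac1{\sqrt{\Psi_N}}\sum_{k\leq N}\frac{\mu_kX_k}{w_k},\ \
\frac1{\sqrt{\Phi_N}}\sum_{k\leq N}\frac{q_k(X_k^2-1)}{2\sigma w_k}\Big).
\end{gather*}
Under \eqref{div}, both $\Psi_N$ and $\Phi_N$ tend to infinity uniformly on $K$, and we take $N$ so large that $\Psi_N>0$. For $\bx\in\bR^2$, set
$$
\bth'=\bth+I_N^{-1/2}\bx,\qquad U_N(\bth)=\{\bx:\bth'\in K\}.
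$$
A prime marks a quantity computed at $\bth'$ from the same data; for instance, $X_k'=(Y_k+a_k')/w_k'$.

Let $f^N_{\bth}$ be the conditional expectation of $f_{\bth}$ given the first $N$ coordinates, in a version that is jointly measurable. The exact local likelihood ratio is
\begin{equation}\label{LR}
Z_{N,\bth}(\bx)=Z^0_{N,\bth}(\bx)\,\frac{f^N_{\bth'}(X')}{f^N_{\bth}(X)},\qquad
Z^0_{N,\bth}(\bx)=\frac{L_N(\bth')}{L_N(\bth)}.
\end{equation}
Finally, let $\hat{\bth}_N$ be a measurable maximizer of $L_N$ over $K$. Computing it requires no knowledge of $f_{\bth}$.

\begin{theorem}\label{th:main}
Assume A1 and \eqref{div}.
\begin{enumerate}
\item For every sequence $\bth_N\in K$ and every bounded sequence $\bx_N\in U_N(\bth_N)$, under $P^N_{\bth_N}$,
\begin{equation}\label{LAN}
\ln Z_{N,\bth_N}(\bx_N)=\bx_N\cdot\bet_N-\tfrac12|\bx_N|^2+o_P(1),\qquad \bet_N\Rightarrow\mathcal N(0,\Id).
\end{equation}
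\item The Le Cam distance between $(P^N_{\bth})_{\bth\in K}$ and $(Q^N_{\bth})_{\bth\in K}$ tends to zero.
\end{enumerate}
If A2 holds as well, then the following are true for every $p>0$.
\begin{enumerate}
\item[(3)] $\displaystyle\sup_N\,\sup_{\bth\in K}\,\sup_{\bx\in U_N(\bth)}|\bx|^p\,\bE Z^{1/2}_{N,\bth}(\bx)<\infty$.
\item[(4)] $\bE\big|I_N^{1/2}(\hat{\bth}_N-\bth)-\bet_N\big|^p\to0$, uniformly on compact subsets of $\Theta$.
\item[(5)] Take a prior with a positive continuous density on $K$, and let $\pi_N$ be the exact posterior density of the local parameter $\bx$. With $\varphi$ the standard normal density on $\bR^2$,
$$
\int_{\bR^2}(1+|\bx|^p)\,|\pi_N(\bx)-\varphi(\bx-\bet_N)|\,d\bx\to0
$$
in $P^N_{\bth}$-probability, uniformly on compact subsets of $\Theta$.
\end{enumerate}
Conversely, assume only A1. If the first series in \eqref{div} converges, then $\theta$ has no consistent estimator. If the second converges, then $\sigma$ has none.
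\end{theorem}

We first estimate the shell likelihood on data that need not come from the shell model.

\begin{lemma}\label{lem:shell}
There are functions $\Gamma_N\geq|\bet_N|$ of $\bth$ and $X$ such that, for all $\bx\in U_N(\bth)$,
\begin{gather}
\ln Z^0_{N,\bth}(\bx)\leq\Gamma_N|\bx|-c|\bx|^2,\label{upper}\\
\big|\ln Z^0_{N,\bth}(\bx)-\bx\cdot\bet_N+\tfrac12|\bx|^2\big|\leq C\Phi_N^{-1/2}\big(\Gamma_N|\bx|^2+|\bx|^3\big).\label{quad}
\end{gather}
Under A2, every moment of $\Gamma_N$ is bounded uniformly in $N$ and $\bth\in K$, and
\begin{equation}\label{mom}
\sup_N\sup_{\bth\in K}\bE|\hat{\bx}_N|^p<\infty\ \text{ for all }p>0,\quad\text{where }\hat{\bx}_N=I_N^{1/2}(\hat{\bth}_N-\bth).
\end{equation}
\end{lemma}

\begin{proof}
Put $r_k=w_k/w_k'$. Expanding the squares gives $\ln Z^0_{N,\bth}(\bx)=\bx\cdot D_N(\vartheta')-\kappa_N$, where
\begin{align}
D_N(\vartheta')&=\Big(-\frac1{\sqrt{\Psi_N}}\sum_{k\leq N}\frac{\mu_kw_kX_k}{w_k'^2},\ \
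\frac1{\sqrt{\Phi_N}}\sum_{k\leq N}\frac{q_k(w_k+w_k')(X_k^2-1)}{2(\sigma+\sigma')w_k'^2}\Big),\notag\\
\kappa_N&=\frac{(\theta'-\theta)^2}{2}\Psi_N'+\sum_{k\leq N}\Big(\frac{r_k^2-1}{2}-\ln r_k\Big).\label{KL}
\end{align}
We have $r_k\asymp1$ and $1-r_k=(\vartheta'-\vartheta)q_k/((\sigma+\sigma')w_k')$. The $k$-th summand in \eqref{KL} is at least $(r_k-1)^2/2$ and equals $(r_k-1)^2(1+O(|r_k-1|))$. Hence
$$
\kappa_N\geq c|\bx|^2,\qquad \kappa_N=\tfrac12|\bx|^2\big(1+O(|\vartheta'-\vartheta|)\big).
$$
Also $D_N(\vartheta)=\bet_N$ and $|\vartheta'-\vartheta|\leq\Phi_N^{-1/2}|\bx|$. So \eqref{upper} and \eqref{quad} hold with
$$
\Gamma_N=\sup_{\vartheta'}\big(|D_N|+|\partial D_N|\big)\leq C\int\big(|D_N|+|\partial D_N|+|\partial^2D_N|\big)\,d\vartheta',
$$
where $\partial=d/d\vartheta'$ and $\vartheta'$ runs over the corresponding side of $K$.

Since $q_k/w_k'\leq C$, each component of $D_N$, $\partial D_N$ and $\partial^2D_N$ has the form $\sum c_kX_k$ or $\sum c_k(X_k^2-1)$, with deterministic $c_k$ and $\sum c_k^2\leq C$. For $X=\xi$ these sums have bounded moments of all orders. Replacing $\xi$ by $\xi+F$ changes them by at most
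$$
C|F|_{\ell_2}\Big(1+|F|_{\ell_2}+\big(\textstyle\sum c_k^2\xi_k^2\big)^{1/2}\Big).
$$
This bounds the moments of $\Gamma_N$. Finally, $Z^0_{N,\bth}(\hat{\bx}_N)\geq1$, so \eqref{upper} gives $|\hat{\bx}_N|\leq\Gamma_N/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with three consequences of A1. The set $\{f_{\bth}:\bth\in K\}$ is compact in $L_1(\gamma)$. It is therefore uniformly integrable, so for all events $B_N$ and all $\bth_N\in K$,
\begin{equation}\label{contig}
Q^N_{\bth_N}(B_N)\to0\quad\Longrightarrow\quad P^N_{\bth_N}(B_N)\to0.
\end{equation}
Next, martingale convergence in $L_1$ is uniform on compact sets, so $\epsilon_M=\sup_K\|f_{\bth}-f^M_{\bth}\|_1\to0$. If $Q^{M,N}_{\bth}$ is the shell law of $(Y_{M+1},\dots,Y_N)$, then
\begin{equation}\label{split}
\big\|P^N_{\bth}-P^M_{\bth}\otimes Q^{M,N}_{\bth}\big\|_1=\|f^N_{\bth}-f^M_{\bth}\|_1\leq\epsilon_M,\qquad N>M.
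\end{equation}
Last, for fixed $M$ the map $\bth\mapsto P^M_{\bth}$ is continuous in total variation, because invertible affine changes of variable act continuously on $L_1(\bR^M)$.

\smallskip\noindent\emph{Proof of (1).}
We start with the shell model. A fixed linear combination of the components of $\bet_N$ has the form $\sum(s_kX_k+t_k(X_k^2-1))$, where $\sum(s_k^2+2t_k^2)$ is constant and $\max|t_k|=O(\Phi_N^{-1/2})$. Under $\gamma$, its characteristic function at $1$ is
$$
\prod_k\frac{e^{-it_k}}{\sqrt{1-2it_k}}\exp\Big(-\frac{s_k^2}{2(1-2it_k)}\Big)=\exp\Big(-\frac12\sum_k(s_k^2+2t_k^2)+o(1)\Big).
$$
Together with \eqref{quad}, this proves \eqref{LAN} for $Z^0$ under $Q^N_{\bth_N}$. By Le Cam's first lemma, $Q^N_{\bth_N}$ and $Q^N_{\bth_N'}$ are mutually contiguous.

Passing to subsequences, assume that $\bth_N\to\bth$. Then $\bth_N'\to\bth$, and both $f^N_{\bth_N}$ and $f^N_{\bth'_N}$ converge to $f_{\bth}$ in $L_1(\gamma)$. Choose bounded Lipschitz functions $\chi_m$, each depending on finitely many coordinates, with $\chi_m\to f_{\bth}$ in $L_1(\gamma)$.

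The contribution of any fixed finite set of coordinates to $\bet_N$ tends to zero. By independence,
$$\int\chi_me^{it\cdot\bet_N}d\gamma\to e^{-|t|^2/2}\int\chi_m\,d\gamma,\qquad t\in\bR^2.$$
Letting $m\to\infty$ shows that $\bet_N\Rightarrow\mathcal N(0,\Id)$ under $P^N_{\bth_N}$. This step is R\'enyi's mixing argument \cite{Renyi}.

By \eqref{contig}, the expansion of $\ln Z^0$ also holds under $P^N_{\bth_N}$. It remains to show that the ratio of the densities $f^N$ in \eqref{LR} tends to one. For each $k$, $X_k'-X_k\to0$ in $Q^N_{\bth_N}$-probability. Thus, if $m=m_N\to\infty$ slowly enough, $\chi_m$ depends only on the first $N$ coordinates and $\chi_m(X')-\chi_m(X)\to0$ in $Q^N_{\bth_N}$-probability. Moreover,
$$
f^N_{\bth_N}(X)-\chi_m(X)\to0\ \text{ in }L_1(Q^N_{\bth_N}),\qquad
f^N_{\bth'_N}(X')-\chi_m(X')\to0\ \text{ in }L_1(Q^N_{\bth'_N}).
$$
By contiguity, $f^N_{\bth'_N}(X')-f^N_{\bth_N}(X)\to0$ in $Q^N_{\bth_N}$-probability, and by \eqref{contig} in $P^N_{\bth_N}$-probability. Since $P^N_{\bth_N}(f^N_{\bth_N}(X)\leq\delta)\leq\delta$ for every $\delta>0$, the ratio tends to one.

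\smallskip\noindent\emph{Proof of (2).}
Fix $M$, and let $\bar{\bth}$ maximize over $K$ the shell likelihood of $Y_{M+1},\dots,Y_N$. Deleting $M$ terms does not affect \eqref{div}. So, by \eqref{mom}, $\bar{\bth}$ is consistent under $Q^{M,N}_{\bth}$, uniformly on $K$.

Consider the Markov kernel that keeps $Y_{M+1},\dots,Y_N$ and replaces the first $M$ observations by a sample from $P^M_{\bar{\bth}}$. It does not depend on $\bth$. By \eqref{split}, it sends $Q^N_{\bth}$ to a law within
$$
\epsilon_M+\int\|P^M_{\bar{\bth}}-P^M_{\bth}\|_1\,dQ^{M,N}_{\bth}=\epsilon_M+o(1)
$$
of $P^N_{\bth}$, uniformly on $K$. In the same way, resampling from $Q^M_{\bar{\bth}}$ sends $P^N_{\bth}$ to within $\epsilon_M+o(1)$ of $Q^N_{\bth}$. Let $N\to\infty$ and then $M\to\infty$.

\smallskip\noindent\emph{Proof of (3).}
Let $B=\{|\hat{\bx}_N|\leq|\bx|/2\}$. On $B$ we have $|I_N^{1/2}(\hat{\bth}_N-\bth')|\geq|\bx|/2$. Since $I_N\leq CI_N'$, applying \eqref{mom} at $\bth$ and at $\bth'$ gives
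\begin{equation}\label{test}
P^N_{\bth}(B^c)+P^N_{\bth'}(B)\leq C_r|\bx|^{-r}\quad\text{for every }r>0.
\end{equation}
By the Cauchy--Schwarz inequality, $\bE Z_{N,\bth}^{1/2}(\bx)\leq P^N_{\bth}(B^c)^{1/2}+P^N_{\bth'}(B)^{1/2}$.

\smallskip\noindent\emph{Proof of (4).}
Uniformly on compact subsets of $\Theta$, the probability that $\bet_N\in U_N(\bth)$ tends to one. On this event $Z^0_{N,\bth}(\hat{\bx}_N)\geq Z^0_{N,\bth}(\bet_N)$, and \eqref{quad} yields $|\hat{\bx}_N-\bet_N|^2\leq C\Phi_N^{-1/2}\Gamma_N^3$. Off this event, $|\hat{\bx}_N-\bet_N|\leq C\Gamma_N$. Now use the moment bounds for $\Gamma_N$.

\smallskip\noindent\emph{Proof of (5).}
Let $\bth=\bth_N$ stay in a compact subset of $\Theta$, and let $\varpi$ be the prior density. Put
$$
\tilde Z_N(\bx)=Z_{N,\bth}(\bx)\frac{\varpi(\bth')}{\varpi(\bth)}\mathbf 1_{U_N(\bth)}(\bx),\qquad Z^*_N(\bx)=e^{\bx\cdot\bet_N-|\bx|^2/2}.
$$
For fixed $\bx$, the nonnegative variables $Z_{N,\bth}(\bx)$ have mean at most one and converge in law to a variable with mean one. Hence they are uniformly integrable. With $B_l=\{|\bet_N|+|\hat{\bx}_N|\leq l\}$, part (1) now gives
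$$\bE\,\mathbf 1_{B_l}|\tilde Z_N(\bx)-Z^*_N(\bx)|\to0.$$
By \eqref{test}, this expectation is at most $C_{l,r}(1+|\bx|)^{-r}$ for every $r$. Apply dominated convergence and then let $l\to\infty$. We get $\int(1+|\bx|^p)|\tilde Z_N-Z^*_N|\,d\bx\to0$ in probability. The normalizations of $\tilde Z_N$ and $Z_N^*$ are $\pi_N$ and $\varphi(\cdot-\bet_N)$. Since $\int Z^*_N\,d\bx\geq2\pi$ and $\bet_N$ is tight, (5) follows.

\smallskip\noindent\emph{Proof of the converse.}
Let $\bth\neq\bth'$ differ only in a coordinate whose series in \eqref{div} converges. Expression \eqref{KL} is the relative entropy of $Q^N_{\bth}$ with respect to $Q^N_{\bth'}$, and it is now at most $C|\bth-\bth'|^2$. By Pinsker's inequality and \eqref{split},
$$
\sup_{N>M}\|P^N_{\bth}-P^N_{\bth'}\|_1\leq2\epsilon_M+\|P^M_{\bth}-P^M_{\bth'}\|_1+C|\bth-\bth'|.
$$
This is less than $1$ if $M$ is large and $\bth'$ is then taken close to $\bth$. A consistent estimator of that coordinate would force the distance to tend to $2$.
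\end{proof}

By (1) and (4), $\hat{\bth}_N$ attains the H\'ajek--Le Cam local minimax bound \cite[Section II.12]{IK} for all continuous bowl-shaped losses of polynomial growth. By (5), the posterior mean is asymptotically equivalent to $\hat{\bth}_N$. By \eqref{contig}, every estimator whose normalized error is $\bet_N+o_P(1)$ in the shell model keeps this property under A1 alone. This applies to the estimators in \cite[Theorem 2.4]{CKL}. For a diagonalizable equation with space-time noise, a Bernstein--von Mises theorem is proved in \cite{CCG}.

In the terminology of \cite[Definition 2.3]{CKL}, parts (1) and (3) are conditions R1 and R4, and R2 is \eqref{div}. The remaining condition R3 is a H\"older estimate, which requires $\bE|Z^{1/8}_{N,\bth}(\bx)-1|^8=O(|\bx|^4)$ as $\bx\to0$. It is false in the present generality. Indeed, let $\mu_1\neq0$ and replace only $\xi_1$ by an independent uniform variable. Then A1 and A2 hold, but $Z_{N,\bth}(s,0)=0$ with probability of order $|s|$. This is why the proof avoids R3, and why we make no claim about the maximizer of the exact likelihood.

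\section{Coupled Modes}\label{sec:coupled}

We return to \eqref{coupled}, written as $\dot u+\cH u=0$ with
$$
\cH=\theta A+A_0-V,\qquad V_{jk}=w_k\xi_k\mathbf 1_{j=k}+\sigma G_{jk}.
$$
Let $J$ be a bounded open interval that contains the $\theta$-side of $K$. We assume the following.
\begin{enumerate}
\item[B1.] The family $(\xi,G)$ is centered Gaussian, $\bE G_{jk}^2\leq C(q_j+p_j)(q_k+p_k)$, and the diagonal $G^\circ=(G_{kk})_{k\geq1}$ is independent of $\xi$.
\item[B2.] For $\theta\in J$, the sequence $a_k$ increases strictly to infinity. The numbers $|\mu_k|$, $|\nu_k|$ and $1/(q_k+p_k)$ grow at most polynomially. For some $\varepsilon>0$, with $b_k=k^\varepsilon(q_k+p_k)$,
$$
\sum_kk^{2\varepsilon}\delta_k^2<\infty,\qquad\text{where }\ \delta_k=\sup_{\theta\in J}\sum_{j\neq k}\frac{b_j+b_k}{|a_j-a_k|}.
$$
\end{enumerate}
The off-diagonal entries of $G$ may be correlated in any way with each other and with $\xi$, and $\sigma$ need not be small. The series in B2 converges for small $\varepsilon$ if, uniformly on $J$,
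\begin{equation}\label{gap}
q_k+p_k\asymp k^r,\qquad a_{k+1}-a_k\geq ck^{r+\alpha},\qquad r\geq0,\quad\alpha>1/2.
\end{equation}
Indeed, in that case $|a_j-a_k|\geq c|j-k|\max(j,k)^{r+\alpha}$, so that $\delta_k\leq Ck^{\varepsilon-\alpha}\ln(k+1)$.

\begin{theorem}\label{th:spec}
Assume B1 and B2. Almost surely, the form sum $\cH$ is self-adjoint, bounded below and has compact resolvent, so \eqref{coupled} has the solution $u(t)=e^{-t\cH}u(0)$. Let $\lambda_1\leq\lambda_2\leq\cdots$ be its eigenvalues, and define $X$ by
\begin{equation}\label{defX}
-\lambda_k=-a_k+\sigma G_{kk}+w_kX_k.
\end{equation}
Then $\sup_K\bE|X-\xi|_{\ell_2}^p<\infty$ for all $p>0$. The law of $(X,G^\circ)$ is absolutely continuous with respect to the law of $(\xi,G^\circ)$, and it is continuous in $\bth\in K$ in total variation.
\end{theorem}

Before the proof, we state the statistical consequence.

\begin{theorem}\label{th:coupled}
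Assume B1 and B2, and let the observations be $\lambda_1,\dots,\lambda_N$.
\begin{enumerate}
\item If $G^\circ=0$, then $Y_k=-\lambda_k$ satisfies A1 and A2. Thus all of Theorem \ref{th:main} applies, with the same information $I_N$ as for $G=0$.
\item Let $p_k=0$ for all $k$, with $G^\circ$ arbitrary. Let $\Sigma=\mathsf L\mathsf L^\top$ be the covariance matrix of $(q_k\xi_k+G_{kk})_{k\geq1}$, with $\mathsf L$ lower triangular. Then $Y=-\mathsf L^{-1}\lambda$ satisfies \eqref{obs}, A1 and A2, with $(\mu,\nu,q,p)$ replaced by $(\mathsf L^{-1}\mu,\mathsf L^{-1}\nu,1,0)$. Thus Theorem \ref{th:main} applies with
\begin{equation}\label{info}
\Psi_N=\frac1\vartheta\sum_{j,k\leq N}(\Sigma_N^{-1})_{jk}\mu_j\mu_k,\qquad\Phi_N=\frac N{2\vartheta^2},
\end{equation}
where $\Sigma_N$ is the leading $N\times N$ block of $\Sigma$, and \eqref{div} reads $\Psi_N\to\infty$.
\end{enumerate}
\end{theorem}

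\begin{proof}
Part (1) restates Theorem \ref{th:spec}. In part (2), $\Sigma_N\geq\mathrm{diag}(q_1^2,\dots,q_N^2)$ by B1. So $(Y_k)_{k\leq N}$ is a known invertible linear function of $(\lambda_k)_{k\leq N}$. The new noise sequence is $\mathsf L^{-1}(qX+G^\circ)$, where $qX=(q_kX_k)_{k\geq1}$. It is the image of $(X,G^\circ)$ under a fixed map that sends the law of $(\xi,G^\circ)$ to $\gamma$. This gives A1. The lower bound on $\Sigma_N$ also gives $|\mathsf L^{-1}q(X-\xi)|_{\ell_2}\leq|X-\xi|_{\ell_2}$, and hence A2.
\end{proof}

To prove Theorem \ref{th:spec}, we view the passage from the noise to the spectrum as a nonlinear transformation of a Gaussian measure. Perturbation theory controls the high eigenvalues. The low ones are not perturbative, and we treat them by analyticity.

\subsection{Eigenvalue estimates}
Write $g_k=\min_{j\neq k}|a_j-a_k|$, and note that $b_k\leq\delta_kg_k$.

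\begin{lemma}\label{lem:pert}
Assume B2. Let $\theta\in J$, and let $V$ be any real symmetric matrix with $|V_{jk}|\leq R\sqrt{b_jb_k}$.
\begin{enumerate}
\item[(a)] The form of $V$ is infinitesimally bounded relative to that of $\theta A+A_0$.
\item[(b)] If $8R\delta_k\leq1$, then $\lambda_k$ is simple, $|\lambda_k-a_k|\leq g_k/4$, and
$$|a_k-\lambda_k-V_{kk}|\leq4R^2b_k\delta_k.$$
The function $a_k-\lambda_k-V_{kk}$ extends holomorphically, with this bound, to $\operatorname{Re}\theta\in J$ and to complex symmetric $V$ with $\sup|V_{ij}|/\sqrt{b_ib_j}<R$.
\item[(c)] If $n\geq2$ and $8R\delta_n\leq1$, then $|\lambda_k-a_k|\leq2(a_n-a_1)$ for all $k\leq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $[u]=\sum_j\sqrt{b_j}|u_j|$ and $S(z)=\sum_jb_j/|a_j-z|$. For $z<a_1$,
$$
|V[u,u]|\leq R[u]^2\leq RS(z)\sum_j(a_j-z)u_j^2.
$$
Since $\delta_1<\infty$, we have $S(z)\to0$ as $z\to-\infty$. This proves (a). In particular, $\cH$ is self-adjoint and bounded below, with compact resolvent.

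If $\cH\phi=z\phi$ and $z\notin\{a_j\}$, then $|\phi_j|\leq R\sqrt{b_j}[\phi]/|a_j-z|$. Multiplying by $\sqrt{b_j}$ and summing, we see that
\begin{equation}\label{excl}
z\text{ is not an eigenvalue if }RS(z)<1.
\end{equation}
Now $S(a_k\pm g_k/2)\leq2\delta_k$. Under the hypothesis of (b), no eigenvalue of $\theta A+A_0-tV$ crosses these two points as $t$ goes from $0$ to $1$. Hence $\lambda_k$ is simple and is the only eigenvalue between them.

We look for an eigenvector $\phi=h_k+\psi$ with $\psi_k=0$. Its eigenvalue must be $a_k-(V\phi)_k$, and the other equations read
\begin{equation}\label{fix}
\psi_j=\frac{(V\phi)_j-(V\phi)_k\psi_j}{a_j-a_k},\qquad j\neq k.
\end{equation}
Use the norm $\|\psi\|=[\psi]/\sqrt{b_k}$, for which $|(V\phi)_j|\leq R\sqrt{b_jb_k}(1+\|\psi\|)$. On the unit ball, the right side of \eqref{fix} has norm and Lipschitz constant at most $4R\delta_k\leq1/2$. So there is a fixed point with $\|\psi\|\leq4R\delta_k$, and
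$$
|(V\phi)_k|\leq2Rb_k\leq g_k/4,\qquad|(V\phi)_k-V_{kk}|\leq Rb_k\|\psi\|\leq4R^2b_k\delta_k.
$$
By \eqref{fix}, $|\psi_j|\leq3R\sqrt{b_jb_k}/|a_j-a_k|$, so $\phi$ lies in the form domain. Therefore $\lambda_k=a_k-(V\phi)_k$. Adding an imaginary part to $\theta$ does not decrease $|a_j-a_k|$. So the iteration of \eqref{fix} converges uniformly on the complex domain, and its limit is holomorphic. This proves (b).

For (c), let $z\leq a_1-(a_n-a_1)$. Then $|a_j-z|\geq|a_j-a_n|$ for $j\neq n$, and $|a_n-z|\geq g_n$. Thus $S(z)\leq\delta_n$, and \eqref{excl} gives $\lambda_1>a_1-(a_n-a_1)$. By (b), $\lambda_n\leq a_n+(a_n-a_1)$.
\end{proof}

\subsection{The law of the spectrum}
By B1 and the Borel--Cantelli lemma, $k^{-\varepsilon}\xi_k$ and $G_{jk}/\sqrt{b_jb_k}$ almost surely vanish at infinity. So $\omega=(\xi,G)$ is a Gaussian element of a separable Banach space, normed by the supremum of the absolute values of these quantities. Let $\fm$ be its law, $E$ the support of $\fm$, which is a closed subspace, and $\fH\subset E$ the Cameron--Martin space.

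We use the following standard facts \cite[Chapters 2 and 3]{Bogachev}. The norm $\|\omega\|$ has all moments; put $\varkappa^2=\bE\|\omega\|^2$. There are continuous linear functionals $\omega_i$, which are i.i.d.\ standard normal and generate the Borel $\sigma$-field, and an orthonormal basis $(v_i)$ of $\fH$ dual to them, such that
\begin{equation}\label{series}
\omega=\sum_{i\leq m}\omega_iv_i+\omega^{(m)}.
\end{equation}
Here the two terms are independent, and $\omega^{(m)}\to0$ in $E$ almost surely. A bounded operator from $E$ to a Hilbert space is Hilbert--Schmidt on $\fH$.

The vectors $e_k=\bE(\xi_k\omega)$ are orthonormal in $\fH$. By B1, a shift of $\omega$ by $e_k$ adds $1$ to $\xi_k$ and changes neither the other $\xi_j$ nor $G^\circ$. Set $\iota x=\sum x_ke_k$ for $x\in\ell_2$, and
\begin{equation}\label{defT}
F_k(\bth,\omega)=\frac{a_k-\lambda_k-V_{kk}}{w_k}=X_k-\xi_k,\qquad T_{\bth}\omega=\omega+\iota F(\bth,\omega).
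\end{equation}

The matrix $V=V(\omega)$ is linear in $\omega$, and Lemma \ref{lem:pert} applies with $R=C(1+\|\omega\|)$. Since $\delta_k\leq Ck^{-\varepsilon}$, there is an integer $n$ with $2\leq n\leq CR^{1/\varepsilon}$ such that $8R\delta_k\leq1$ for all $k\geq n$. For these $k$, part (b) gives $|F_k|\leq CR^2k^\varepsilon\delta_k$, which is square summable. For $k<n$ we use part (c) and the polynomial bounds in B2. Altogether,
\begin{equation}\label{Fbound}
|F(\bth,\omega)|_{\ell_2}\leq C(1+\|\omega\|)^C.
\end{equation}
In particular, $T_{\bth}$ is defined everywhere on $E$.

Let $\bth$ vary in a small open neighborhood of $K$. On a ball of $E$ one can use a single $n$. By the holomorphic extension in (b), $(F_k)_{k\geq n}$ is a real-analytic $\ell_2$-valued function of $(\bth,\omega)$ there. Next, the inequalities $a_k\geq a_1$ at two points on either side of $\theta$ give $|\mu_k|\leq C(1+|a_k|)$. So the form of $\cH$ is a bounded form on a fixed domain, and it depends smoothly on $(\bth,\omega)$. Its eigenvalues are continuous, and the simple ones are smooth by the implicit function theorem. It follows that the set $O$ of pairs $(\bth,\omega)$ with simple spectrum is open, and that $F:O\to\ell_2$ is smooth.

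\begin{lemma}\label{lem:nondeg}
Fix $\bth\in K$. Let $\mathcal G$ be the set of $\omega$ such that $(\bth,\omega)\in O$ and the derivative $DT_{\bth}(\omega)$ is invertible on $E$. Then $\mathcal G$ is open and $\fm(\mathcal G)=1$.
\end{lemma}

\begin{proof}
Openness follows from the smoothness of $F$. The operator $DT_{\bth}=\Id+\iota\,DF$ is invertible on $E$ if and only if $M=\Id+DF\,\iota$ is invertible on $\ell_2$. The operator $M-\Id$ is Hilbert--Schmidt. If $\phi_k$ are the normalized eigenvectors, first-order perturbation theory and \eqref{defX} give
\begin{equation}\label{Jac}
M_{kj}=\partial_{e_j}X_k=V(e_j)[\phi_k,\phi_k]/w_k.
\end{equation}
At $\omega=0$ we have $\phi_k=h_k$ and $M=\Id$. So $0\in\mathcal G$.

We claim that if $\omega\in\mathcal G$ and $v\in E$, then $\omega+tv\in\mathcal G$ for all but countably many $t\in\bR$. Restrict $t$ to a bounded open interval around $0$, and choose $n$ as above for the whole segment. The first $n-1$ eigenvalues stay below $a_n-g_n/2$, and the others stay above it.

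We apply the Rellich--Kato theorem \cite[Theorem VII.3.9 and Section VII.4]{Kato}: a self-adjoint analytic family of forms with compact resolvent has eigenvalues and orthonormal eigenvectors that can be labelled analytically along a real interval. Let $\tilde\lambda_k(t)$ and $\tilde\phi_k(t)$, $k<n$, be such branches, in increasing order at $t=0$. The $\tilde\phi_k$ are also analytic in the form norm, since $\tilde\phi_k=(\tilde\lambda_k-z)(\cH-z)^{-1}\tilde\phi_k$ for $z$ below the spectrum. The $\tilde\lambda_k$ are distinct at $t=0$, and hence outside a discrete set.

Define $\tilde M(t)$ by \eqref{Jac}, with $\tilde\phi_k$ in place of $\phi_k$ for $k<n$. Then $\tilde M(t)-\Id$ is an analytic family of compact operators, and $\tilde M(0)$ is invertible. By the analytic Fredholm theorem, $\tilde M(t)$ is invertible outside a discrete set. Where the spectrum is simple, $M$ is obtained from $\tilde M(t)$ by permuting finitely many rows and multiplying them by nonzero constants. The claim follows.

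Now condition on $\omega^{(m)}$ in \eqref{series}. If $\omega^{(m)}\in\mathcal G$, the claim and polar coordinates in $\bR^m$ show that $\omega\in\mathcal G$ with conditional probability one. So $\fm(\mathcal G)\geq\fm(\omega^{(m)}\in\mathcal G)$. The right side tends to one, because $\mathcal G$ is a neighborhood of $0$.
\end{proof}

The next lemma, and the local factorization used after it, come from the theory of nonlinear transformations of Gaussian measures; see Ramer \cite{Ramer} and the book \cite{UZ}. For convergence in variation of image measures, see also \cite{ABP}. We include proofs because we need continuity in the parameter.

\begin{lemma}\label{lem:ent}
Let $\rho:E\to\fH$ satisfy $|\rho|_{\fH}\leq r_0$ and $|\rho(\omega)-\rho(\tilde\omega)|_{\fH}\leq r_1\|\omega-\tilde\omega\|$, where $\varkappa r_1\leq1/2$. Then the relative entropy of $(\Id+\rho)_*\fm$ with respect to $\fm$ is at most $r_0^2/2+\varkappa^2r_1^2$.
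\end{lemma}

\begin{proof}
Given $\omega^{(m)}$, the first $m$ coordinates of $\omega+\rho(\omega)$ have the form $y+g(y)$, where $y$ is standard normal in $\bR^m$ and $g$ is Lipschitz. Wherever $g$ is differentiable, $|Dg\,\zeta|\leq r_1\|\sum_{i\leq m}\zeta_iv_i\|$ for all $\zeta\in\bR^m$. Averaging the square over a standard normal $\zeta$ gives $\|Dg\|_{HS}\leq\varkappa r_1\leq1/2$. So $\Id+g$ is a bi-Lipschitz bijection of $\bR^m$.

By a change of variables and Gaussian integration by parts, the relative entropy of the law of $y+g(y)$ with respect to that of $y$ is
$$
\bE\Big(\tfrac12|g|^2+\operatorname{tr}Dg-\ln\det(\Id+Dg)\Big)\leq\frac{r_0^2}{2}+\sum_{l\geq2}\frac{(\varkappa r_1)^l}{l}\leq\frac{r_0^2}2+\varkappa^2r_1^2.
$$
By convexity, the bound survives averaging over $\omega^{(m)}$. The relative entropy on $E$ is the supremum over $m$ of the relative entropies of these marginals.
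\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spec}]
Lemma \ref{lem:pert}(a) and \eqref{Fbound} give the properties of $\cH$ and the moment bound. By \eqref{defT}, the pair $(X,G^\circ)$ is the pair $(\xi,G^\circ)$ evaluated at $T_{\bth}\omega$. So it suffices to show that $(T_{\bth})_*\fm\ll\fm$, and that this measure is continuous in $\bth$ in total variation.

Fix $\bth\in K$ and $\bar\omega\in\mathcal G$. We shall find a ball around $\bar\omega$ such that, for every Borel subset $B$ of the ball,
\begin{equation}\label{local}
(T_{\bth})_*(\mathbf 1_B\fm)\ll\fm,\qquad
\lim_{\bth'\to\bth}\big\|(T_{\bth'})_*(\mathbf 1_B\fm)-(T_{\bth})_*(\mathbf 1_B\fm)\big\|_1=0.
\end{equation}
This is enough. Indeed, $\mathcal G$ has full measure and is a countable disjoint union of such sets $B$, and the norm in \eqref{local} is at most $2\fm(B)$. Below, a Lipschitz map on a closed ball is extended to $E$ by composing it with the radial retraction. This keeps its supremum and at most doubles its Lipschitz constant.

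Let $\Lambda=\iota\,DF(\bth,\bar\omega)$. Then $T_{\bth}=\mathcal A\circ(\Id+\rho)$, where
\begin{align*}
\mathcal A\omega&=(\Id+\Lambda)\omega+\iota F(\bth,\bar\omega)-\Lambda\bar\omega,\\
\rho(\omega)&=(\Id+\Lambda)^{-1}\big(\iota F(\bth,\omega)-\iota F(\bth,\bar\omega)-\Lambda(\omega-\bar\omega)\big).
\end{align*}
On $\fH$, the operator $\Id+\Lambda$ is an invertible Hilbert--Schmidt perturbation of the identity, and the constant term of $\mathcal A$ lies in $\fH$. By the Feldman--H\'ajek and Cameron--Martin theorems \cite{Bogachev}, $\mathcal A_*\fm$ is equivalent to $\fm$. The map $\rho$ is $\fH$-valued and smooth near $\bar\omega$, with $D\rho(\bar\omega)=0$. So Lemma \ref{lem:ent} applies to its extension from a small ball. Finite relative entropy implies absolute continuity, and the first half of \eqref{local} follows.

By the inverse function theorem, $S_{\bth'}=T_{\bth}^{-1}\circ T_{\bth'}$ is defined and jointly smooth for $(\bth',\omega)$ near $(\bth,\bar\omega)$. We have $S_{\bth'}=\Id+\rho_{\bth'}$, where
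$$
\rho_{\bth'}(\omega)=\iota F(\bth',\omega)-\iota F(\bth,S_{\bth'}\omega).
$$
This is a smooth $\fH$-valued function of $(\bth',\omega)$ that vanishes at $\bth'=\bth$. On a small fixed ball, its supremum and its Lipschitz constant are therefore $O(|\bth'-\bth|)$. Extend it to $E$. Lemma \ref{lem:ent} and Pinsker's inequality give $\|(S_{\bth'})_*\fm-\fm\|_1\to0$. For a bounded Lipschitz function $\chi$ on $E$,
$$
\|(S_{\bth'})_*(\chi\fm)-\chi\fm\|_1\leq\sup|\chi-\chi\circ S_{\bth'}|+\sup|\chi|\,\|(S_{\bth'})_*\fm-\fm\|_1\to0.
$$
By density, the left side tends to zero for every $\chi\in L_1(\fm)$. Take $\chi=\mathbf 1_B$ and push forward by $T_{\bth}$. This gives the second half of \eqref{local}.
\end{proof}

\subsection{Sharpness of the gap exponent}

\begin{proposition}\label{prop:sharp}
There is an equation \eqref{coupled} that satisfies B1, $G^\circ=0$, \eqref{div}, $q_k+p_k\asymp1$ and $a_{k+1}-a_k\asymp k^{1/2}$, for which \eqref{LAN} fails.
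\end{proposition}

\begin{proof}
Take $\mu_k=p_k=1$, $\nu_k=k^{3/2}$ and $q_k=(k\ln(k+1))^{-1/2}$. Then \eqref{div} holds and $\Phi_N\asymp\ln\ln N$. Let the entries $G_{2k-1,2k}=G_{2k,2k-1}$ be i.i.d.\ standard normal and independent of $\xi$, and let all other entries vanish. Then $\cH$ is a direct sum of $2\times2$ blocks.

The random entries of the $k$-th block are almost surely $O(\sqrt{\ln k})$. So, beyond a random index that does not depend on $\bth\in K$, this block has the eigenvalues $\lambda_{2k-1}$ and $\lambda_{2k}$. With $s_k=\nu_{2k}-\nu_{2k-1}$, we then have
$$
(\lambda_{2k}-\lambda_{2k-1})^2=(s_k+w_{2k-1}\xi_{2k-1}-w_{2k}\xi_{2k})^2+4\vartheta G_{2k-1,2k}^2.
$$
The right sides are independent, with mean $s_k^2+2+4\vartheta+O(q_k)$ and variance $O(k)$. Hence, uniformly on $K$,
$$
\frac{\sum_{k\leq N/2}k^{-1}\big((\lambda_{2k}-\lambda_{2k-1})^2-s_k^2-2\big)}{4\sum_{k\leq N/2}k^{-1}}=\vartheta+O_P\big((\ln N)^{-1/2}\big).
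$$
This statistic separates $\bth$ from $\bth+(0,\Phi_N^{-1/2})$ with error probabilities tending to zero. But \eqref{LAN} would make these two sequences of laws contiguous.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $\boldsymbol\Delta$ is the Dirichlet Laplacian, its powers are defined spectrally, and the closure of $J$ lies in $(0,\infty)$.

\smallskip\noindent\textbf{Interacting shells.}
On $(0,\pi)$, take $A=(-\boldsymbol\Delta)^\beta$ and $A_0=(-\boldsymbol\Delta)^{\beta_0}$ with $\beta,\beta_0>0$, and let $q_k+p_k\asymp k^r$, as in \cite[Section 4]{CKL}. Condition \eqref{gap} holds if $0\leq r<2\max(\beta,\beta_0)-3/2$. Under \eqref{div}, every off-diagonal coupling that satisfies B1 then gives an experiment asymptotically equivalent to the uncoupled one. This includes nearest-neighbor coupling and full matrices with independent entries.

\smallskip\noindent\textbf{The Anderson model on an interval.}
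Consider
\begin{equation}\label{fPAM}
\dot u+\theta(-\boldsymbol\Delta)^\beta u=\sigma u\dot W
\end{equation}
on $(0,\pi)$, with $\beta>3/4$. Here $\mu_k=k^{2\beta}$, $h_k=\sqrt{2/\pi}\sin kx$ and $V_{jk}=\sigma\dot W(h_jh_k)$. For $\beta=1$, $\cH$ is the white noise Schr\"odinger operator of \cite{FN}. Since $h_k^2=(1-\cos2kx)/\pi$, equation \eqref{fPAM} has the form \eqref{coupled} with $p_k=\nu_k=0$, $q_k=(2\pi)^{-1/2}$ and
$$
\xi_k=-\sqrt{2/\pi}\,\dot W(\cos2kx),\qquad G_{kk}=\dot W(1)/\pi,\qquad G_{jk}=\dot W(h_jh_k),\ \ j\neq k.
$$
Condition B1 holds, and so does \eqref{gap}, with $r=0$ and $\alpha=2\beta-1$. We have $\Sigma_N=(2\pi)^{-1}(\Id+2\cdot\mathbf 1\mathbf 1^\top)$, and \eqref{info} becomes
$$
\Psi_N=\frac{2\pi}\vartheta\Big(\sum_{k\leq N}k^{4\beta}-\frac2{2N+1}\Big(\sum_{k\leq N}k^{2\beta}\Big)^2\Big)
=\Big(\frac{2\beta}{2\beta+1}\Big)^2\frac{2\pi N^{4\beta+1}}{(4\beta+1)\vartheta}\,(1+o(1)).
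$$
So conclusions (1)--(5) of Theorem \ref{th:main} hold. With $\lambda$ and $\mu$ cut to their first $N$ entries, the efficient estimator is
$$
\hat\theta_N=\frac{\mu^\top\Sigma_N^{-1}\lambda}{\mu^\top\Sigma_N^{-1}\mu},\qquad
\hat\vartheta_N=\frac1N(\lambda-\hat\theta_N\mu)^\top\Sigma_N^{-1}(\lambda-\hat\theta_N\mu),
$$
each projected in turn onto its side of $K$. For equation \eqref{PAM},
$$
\big(N^{5/2}(\hat\theta_N-\theta),\ N^{1/2}(\hat\vartheta_N-\sigma^2)\big)\Rightarrow
\mathcal N\Big(0,\ \mathrm{diag}\Big(\frac{45\sigma^2}{8\pi},\,2\sigma^4\Big)\Big),
$$
with convergence of all moments. No estimator based on $\lambda_1,\dots,\lambda_N$ has a smaller local asymptotic minimax risk.

The equivalent shell model is explicit. The Cholesky factor of $\Sigma$ satisfies
$$
(\mathsf L^{-1}\mu)_k=\Big(2\pi\,\frac{2k-1}{2k+1}\Big)^{1/2}\Big(\mu_k-\frac2{2k-1}\sum_{j<k}\mu_j\Big).
$$
For $\beta=1$, the spectrum of \eqref{PAM} is therefore asymptotically equivalent to the shell model with
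$$q_k=(2\pi)^{-1/2},\qquad \mu_k=\tfrac13k\sqrt{4k^2-1},\qquad p_k=\nu_k=0.$$
The shell model with the same $q_k$ and with $\mu_k=k^2$ overstates the information about $\theta$ by the asymptotic factor $9/4$. The loss comes from the spatial mean of the potential, which shifts all rates by the same unknown amount.

\smallskip\noindent\textbf{The Anderson model on a box.}
Now take \eqref{fPAM} on $\mathcal O=\prod_{i\leq d}(0,\pi/\sqrt{z_i})$, with $d\geq2$ and $\beta>d$. We show that, for almost every $z\in(0,\infty)^d$, conclusions (1)--(5) of Theorem \ref{th:main} hold with $\Psi_N\asymp N^{1+4\beta/d}$.

The modes are indexed by $\mathbf k\in\mathbb N^d$, with
$$
\mu_{\mathbf k}=\Big(\sum_iz_ik_i^2\Big)^\beta,\qquad h_{\mathbf k}^2=|\mathcal O|^{-1}\prod_i\big(1-\cos(2k_i\sqrt{z_i}\,x_i)\big).
$$
Expand the product in $\dot W(h_{\mathbf k}^2)$. The term with $d$ cosines is $q\xi_{\mathbf k}$, where $q^2=2^{-d}/|\mathcal O|$. The remaining terms make up $G_{\mathbf{kk}}$. They are independent of $\xi$, and each is constant in at least one index $k_i$. Since the eigenfunctions are uniformly bounded, B1 holds.

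To check B2, put $\ell=|\mathbf j|+|\mathbf k|$ and $n=(j_i^2-k_i^2)_{i\leq d}$. The rank of $\mu_{\mathbf k}$ is of order $|\mathbf k|^d$, and $|\mu_{\mathbf j}-\mu_{\mathbf k}|\geq c\,\ell^{2\beta-2}|z\cdot n|$. Hence
$$
\sum_kk^\varepsilon\delta_k\leq C\,\Xi(z),\qquad\Xi(z)=\sum_{\mathbf j\neq\mathbf k}\frac{\ell^{2d\varepsilon+2-2\beta}}{|z\cdot n|}.
$$
Let $0<s<1$. The integral of $|z\cdot n|^{-s}$ over a bounded set of $z$ is at most $C|n|^{-s}\leq C\prod_i(1+|n_i|)^{-s/d}$. Also,
$$\sum_{j,k\leq R}(1+|j^2-k^2|)^{-s/d}\leq CR^{2-2s/d}.$$
By subadditivity of $t\mapsto t^s$, the pairs with $R/2<\ell\leq R$ contribute at most $CR^{2d-2s\beta+2sd\varepsilon}$ to $\int\Xi^s\,dz$. The exponent is negative for $s$ close to $1$ and $\varepsilon$ small. Summing over dyadic $R$ shows that $\Xi(z)<\infty$ almost everywhere. For such $z$ the $\mu_{\mathbf k}$ are distinct and B2 holds.

The upper bound on $\Psi_N$ follows from $\Sigma_N\geq q^2\Id$. For the lower bound, choose $m\asymp N^{1/d}$ such that $\{1,\dots,2m\}^d$ lies among the first $N$ modes. Put $y_{\mathbf k}=\prod_i\operatorname{sign}(k_i-m-\frac12)$ on this cube, and $y_{\mathbf k}=0$ elsewhere. Then $\sum y_{\mathbf k}G_{\mathbf{kk}}=0$, so $y^\top\Sigma_Ny=q^2(2m)^d$. Moreover,
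$$
y\cdot\mu=\sum_{\mathbf k\in\{1,\dots,m\}^d}\int_{\mathbf k+[0,m]^d}\partial_1\cdots\partial_d\Big(\sum_iz_it_i^2\Big)^\beta dt\geq cm^{d+2\beta},
$$
because the integrand is positive and homogeneous of degree $2\beta-d$. By the Cauchy--Schwarz inequality, $\vartheta\Psi_N\geq(y\cdot\mu)^2/(y^\top\Sigma_Ny)\geq cm^{d+4\beta}$, as required.

Proposition \ref{prop:sharp} concerns the general class \eqref{coupled}. We do not claim that the thresholds $\beta>3/4$ and $\beta>d$ are optimal for the particular equation \eqref{fPAM}.

\end{document}
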